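# WHAT IS A HIDDEN KEY WORTH? ERASURE AND RETENTION OF FINITE-KEY WATERMARKS ON STABLE SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rewriter may know everything about a watermark except its key. We determine what that ignorance is worth when the key is uniform on $M$ values, the text has $n$ tokens, and a computationally unbounded rewriter pays for the expected number of tokens it substitutes. We consider *stable* sources, in which one token affects boundedly many later tokens on average. First, every distortion-free watermark can be erased exactly with $O(\sqrt{nM})$ edits: one key-blind channel turns every keyed law into the clean text law. For independent tokens, $\sqrt{2nM}$ edits suffice. The order is optimal for $M\le n$ whenever two independent texts differ, on average, in a constant fraction of positions. A rewriter holding the key needs only $O(\sqrt{n\log M})$ edits. Second, for a fixed vocabulary and edit rate $\delta>0$, we find the most key information a distortion-free watermark can retain, for every $M$, within $O(1+\log\log M)$ nats. It is a min–max information bottleneck evaluated at $\log M-\log n$. For i.i.d. tokens this gives a single-letter formula. For fair bits, $\delta\le1/2$ and $M=n^c$, the answer is $(1-2\delta)^2(c-1)_+\log n+o(\log n)$. Exact erasure rests on an inequality for low-rank functions that lie below a metric, which we prove with the Yao–Yao partition theorem.

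> *"The enemy knows the system being used."* — Claude Shannon (1949)

## 1 INTRODUCTION

A watermark ties generated text to a secret key. Before a verifier looks for that tie, the text may pass through a rewriter that never held the key. Anonymous (2026) studies this setting through the mutual information between the key and the rewritten text. If the rewrite must preserve a statistic $T$, the least possible retention is $I(K;T)$, and resampling the text given $T$ attains it.

That analysis leaves its own premise unused in one important place. As its authors observe, its retention floors hold even against a rewriter that knows the key. They therefore cannot say what hiding the key achieves. The optimal operation also discards all of the wording, so it does not tell us what a light rewrite can do.

**What is a hidden key worth?** A rewriter that knows the key has one bias to undo. A rewriter that does not must undo, with the same edits, the bias of every key that the text leaves plausible. On stable sources, a constant edit rate can handle about $n$ such keys at once. A watermark must therefore keep about $n$ keys plausible, and only the rest of its key can serve as evidence.

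**Present work.** We let the designer choose a distortion-free watermark with $M$ keys. The rewriter then sees the scheme and the text, and substitutes tokens under an expected budget.

1. **How many edits erase a key.** On stable sources, $O(\sqrt{nM})$ edits make the key exactly independent of the text and leave the text law intact. The bound extends to distorting watermarks and to rewrites that preserve a statistic. A construction matches it for $M\le n$ on every source whose samples differ in $\Omega(n)$ positions on average (Section 4). On stable sources of this kind, a hidden key of $b\le\log_2 n$ bits forces order $\sqrt{n2^b}$ edits, while a revealed one forces at most order $\sqrt{nb}$.
2. **How much of a key survives.** On stable sources and at a fixed edit rate, optimal retention equals an information bottleneck at $\log(M/n)$, up to $O(1+\log\log M)$ nats. The lower bound holds for every source and every task. For i.i.d. tokens we evaluate the bottleneck at all key lengths (Section 5).

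## 2 RELATED WORK

Our model and the floor $I(K;T)$ come from Anonymous (2026). Ai & He (2026) solve the detection problem when attacks stay within the classes of a partition. Classical information hiding treats the max–min game with unrestricted shared randomness (Moulin & O'Sullivan, 2003). Jeon et al. (2026) include a key rate and study specified regeneration channels, and the positive edit bounds of Li et al. (2026) require a known or correctly guessed channel. Here the key is finite and the channel is chosen after the scheme.

Generic removal has been obtained from mixing random walks (Zhang et al., 2023) and from altering a large constant fraction of symbols (Francati et al., 2025). Concentration of measure defeats a *known* test with about $\sqrt n$ changes (Marton, 1986; Mahloujifar et al., 2019). Goonatilake & Ateniese (2026) note that a key-independent rule sending every keyed law to the clean law would make removal undetectable. Such a rule is a simultaneous transport (Wang & Zhang, 2022) and a perfect-privacy mechanism (Rassouli & Gündüz, 2023). Theorem 1 bounds its cost.

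Several tools are borrowed. Alon et al. (2005) used the partition of Yao & Yao (1985) to find large constant-sign rectangles in low-rank matrices, and Lemma 1 builds on that idea. Our key reduction adapts the sampling argument of Ahlswede (1978) and Newman (1991). Logarithmic keys also govern coding against adversarial errors (Langberg, 2004), and Dey et al. (2019) show how an adversary's uncertainty can reduce it to random noise. Those results concern decoding a message, with no prescribed text law. The bottleneck function is due to Witsenhausen & Wyner (1975) and Tishby et al. (1999). To our knowledge, the rank inequality, the $\sqrt{nM}$ law, and the retention law with its $\log n$ offset are new.

## 3 THE GAME AGAINST A KEY-BLIND REWRITER

Let $\mathcal V$ be a finite vocabulary with $|\mathcal V|\ge2$, and let $P$ be the law of an unwatermarked text in $\mathcal Y=\mathcal V^n$. The instruction is fixed and known to all parties. We write $d$ for Hamming distance and $W(Q,Q')$ for the least expected distance under a coupling of $Q$ and $Q'$. Information is in nats, and $h$ is binary entropy.

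**Definition 1 (Optimal retention).** An *$M$-key watermark* consists of a key $K$ uniform on $M$ values and a text $Y\sim Q_K$. It is *distortion-free* if $\bar Q=\frac1M\sum_kQ_k$ equals $P$. A *key-blind rewriter* is a channel $A$ that produces $Y'\in\mathcal Y$ from $Y$ alone. It may depend on $Q_1,\dots,Q_M$, and its *cost* is $\mathbb E\,d(Y,Y')$. We put

$$R(M,D)=\sup_{\text{distortion-free }M\text{-key watermarks}}\ \ \inf_{A:\ \mathrm{cost}\le D} I(K;Y').$$

Our attacks use the source only through the price of moving a nearby law back to it.

**Definition 2 (Profiles and stable sources).** A *profile* of $P$ is a concave nondecreasing function $\tau$ such that $W(Q,P)\le\tau(\mathrm{KL}(Q\|P))$ for all $Q\ll P$. The source is *$\Gamma$-stable* if, whenever two possible prefixes differ only in their last token, the laws of the whole text given these prefixes are within $W$-distance $\Gamma$.

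Independent tokens are $1$-stable. A Markov chain whose transition rows are pairwise within total variation $1-a$ is $(1/a)$-stable. Every $\Gamma$-stable source has the profile

$$\tau(x)=\Gamma\sqrt{nx/2}. \tag{1}$$

This is a standard transport inequality (Marton, 1986; Djellout et al., 2004); Section A.1 recalls its proof.

For a distortion-free watermark, $\mathrm{KL}(Q_k\|P)\le\log M$. A rewriter that knows $k$ can therefore move $Q_k$ to $P$ with $\Gamma\sqrt{n\log M/2}$ edits. A key-blind rewriter has to use one channel for all $k$.

## 4 HOW MANY EDITS ERASE A KEY

**Theorem 1 (Exact erasure).** *Let $P$ have profile $\tau$, and consider any $M$-key watermark with $M\ge2$.*

*(i) If it is distortion-free, there is a key-blind rewriter of cost at most $2\tau(M)$ such that*

$$Q_kA=P\quad\text{for every key }k. \tag{2}$$

*In particular $I(K;Y')=0$. On a $\Gamma$-stable source the cost is at most $\Gamma\sqrt{2nM}$.*

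*(ii) If instead $\mathrm{KL}(\bar Q\|P)\le s$, then (2) is attainable at cost at most $2\tau(M+s+2)$.*

*(iii) If it is distortion-free and $T$ is any statistic of the text, there is a key-blind rewriter of cost at most $2\tau(M+H(T(Y)))$ with $T(Y')=T(Y)$, $Y'\sim P$, and $I(K;Y')=I(K;T(Y))$.*

*The bounds in terms of $\tau$ hold for any metric on any finite text space.*

After (2), every detector accepts the rewritten text exactly as often as it accepts clean text, whichever key it holds. Part (iii) reaches the floor of Anonymous (2026) without resampling the document. On a stable source it changes a vanishing fraction of the tokens whenever $M+H(T(Y))=o(n)$.

Approximate erasure is much easier. One can round the posterior of the key to relative precision $\varepsilon$ and transport each resulting class of texts to $P$. This gives a bound of order $\sqrt{nM\log(1/\varepsilon)}$, which diverges as $\varepsilon\to0$. To reach zero, we write (2) as a linear program. Its dual solutions are functions of $(y,y')$ that have low rank and lie below the metric. The following inequality bounds their mean.

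**Lemma 1 (Low rank below a metric).** *Let $P$ have profile $\tau$. Let $Y\sim P_1$ and $Z\sim P_2$ be independent, where $P_1\le e^{s_1}P$ and $P_2\le e^{s_2}P$ pointwise. Suppose that vectors $a(y)\in\mathbb R^m$ and affine functions $g_z:\mathbb R^m\to\mathbb R$ satisfy $g_z(a(y))\le d(y,z)$ on the two supports. Then*

$$\mathbb E\,g_Z(a(Y))\le 2\tau\Big(m\log2+\frac{1+s_1+s_2}{2}\Big).$$

On the uniform binary cube the mean distance is $n/2$, yet a rank-$m$ function below the distance has mean $O(\sqrt{nm})$. No bound on the size of $a$ or $g_z$ is assumed, and this is what makes the erasure exact. The proof splits a law on $\mathbb R^m$ into $2^m$ equal parts around a center, so that each affine function is at least its central value on one entire part (Section A.2).

The square root of $M$ cannot be improved.

**Proposition 1 (A matching watermark).** *Let $P$ be any source for which two independent samples satisfy $\mathbb E\,d(Y,\bar Y)\ge\theta n$. For every $M\ge2$,*

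$$D\le\frac{\theta}{80}\sqrt{n\min\{M,n\}}\quad\Longrightarrow\quad R(M,D)\ge 2^{-15}\theta^2 .$$

For $M\le n$, the construction divides the text into about $M/2$ blocks and marks the one selected by the key. Clearing a block takes about $\sqrt{n/M}$ edits, and a key-blind rewriter has to pay for many blocks (Section A.4).

For fixed $\Gamma$ and $\theta>0$, the hardest distortion-free watermark therefore takes

$$\Theta\big(\sqrt{n\min\{M,n\}}\big)$$

edits to erase. At an edit rate $\delta\le\theta/80$, retention is exactly zero when $M\le\delta^2n/(2\Gamma^2)$. It is bounded away from zero when $M\ge\max\{2,(80\delta/\theta)^2n\}$. The critical key length is $\log_2(\delta^2n)+O(1)$ bits.

## 5 HOW MUCH OF A KEY SURVIVES

Above the critical length, we compare the game with a simpler one. There the rewriter moves first, and the designer is limited only in how strongly the mark can tilt the text.

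**Definition 3 (Bottleneck value).** A *$\kappa$-mark* is a finite random variable $U$, coupled to $Y\sim P$, with $\Pr[Y=y\mid U=u]\le\kappa P(y)$ for all $u,y$. For $\kappa\ge1$, put

$$B(\kappa,D)=\inf_{A:\ \mathrm{cost}\le D}\ \ \sup_{\kappa\text{-marks }U} I(U;Y'),$$

where $U\to Y\to Y'$. For $\kappa<1$, put $B(\kappa,D)=0$.

A $\kappa$-mark has $I(U;Y)\le\log\kappa$. The key of a distortion-free watermark is an $M$-mark, so $R(M,D)\le B(M,D)$. This bound ignores what the rewriter learns about the key by reading the text. Accounting for it divides $M$ by $n$.

**Theorem 2 (Retention law).** *Let $P$ be $\Gamma$-stable, let $M\ge2$ and $\delta>0$, and put $\beta=\log(4M)$. Then*

$$-2\log\beta-\log\log|\mathcal V|-7\ \le\ R(M,\delta n)-B\Big(\frac Mn,\delta n\Big)\ \le\ 3\log\beta+\frac\Gamma\delta+3. \tag{3}$$

*The lower bound needs no stability. It also holds when the cost constraint in both $R$ and $B$ is replaced by any nonempty closed convex set of channels on $\mathcal Y$, such as the faithful channels of a task.*

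For the lower bound, minimax duality supplies one mark and one score that work against every admissible rewriter. Sampling about $n\kappa$ values of that mark, up to logarithmic factors, preserves the expected score for every pair of texts (Section A.6). The upper bound shows that the factor $n$ is necessary.

**Lemma 2 (Flattening the posterior).** *Let $P$ have profile $\tau$. For every distortion-free $M$-key watermark and every integer $L\ge1$, there is a key-blind rewriter of cost at most $\tau(L\log(M+1))$ whose output has law $P$ and satisfies*

$$\Pr[K=k\mid Y']\le\frac1M+\frac1L\qquad\text{for all }k.$$

On a stable source we can take $L$ close to $n$ at a small part of the budget. The key is then only a $(1+M/L)$-mark of the new text, and the remaining edits implement the bottleneck channel (Section A.5).

For i.i.d. tokens, the bottleneck reduces to one position. Let $X\sim p$ be a token, let $X'$ be its rewrite, and define

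$$\Phi_\delta(\rho)=\min_{\Pr[X'\ne X]\le\delta}\ \ \max_{\substack{U\to X\to X'\\ I(U;X)\le\rho}} I(U;X').$$

**Corollary 1 (I.i.d. tokens at every key length).** *Let $P=p^{\otimes n}$, where $p$ has full support, and fix $\delta>0$. Uniformly over $n\ge1$ and $M\ge2$,*

$$R(M,\delta n)=n\,\Phi_\delta\Big(\frac{(\log M-\log n)_+}{n}\Big)+O\big(\sqrt{\beta\log\beta}\big), \tag{4}$$

*with a constant that depends only on $p$ and $\delta$. For fair bits, $\delta\le1/2$, and $M=\lceil n^c\rceil$ with fixed $c>0$,*

$$R(M,\delta n)=(1-2\delta)^2(c-1)_+\log n+o(\log n). \tag{5}$$

Equation (5) separates two losses. The rewriter first removes $\log n$ nats by exploiting its knowledge of the scheme. It then contracts the remainder as random noise would.

## 6 DISCUSSION

On stable sources with linear spread, hiding a short key raises the cost of erasure from at most order $\sqrt{n\log M}$ to order $\sqrt{nM}$. Once there are more keys than tokens, further key length buys evidence at the bottleneck rate. Both laws have the same cause: a key must tilt the text enough to be recognized while leaving many other keys plausible.

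Theorem 1 uses nothing specific to watermarks. Any attribute with $M$ values can be made exactly independent of $n$ independent coordinates, without observing the attribute, by changing at most $\sqrt{2nM}$ of them on average. The proof does not require the attribute to be uniform.

### 6.1 Limitations

The results are information-theoretic. The erasing channel solves a linear program of exponential size, and we do not claim an efficient attack or an efficient optimal watermark. Distortion-freeness is exact. A pseudorandom watermark with a short seed can have a large divergence $s$ in Theorem 1(ii), so our results do not contradict cryptographic robustness.

Stability cannot simply be dropped. If $P$ is uniform on $\{0^n,1^n\}$ and the key selects the text, erasure costs $n/2$. We do not claim that deployed language models have small $\Gamma$.

Costs are expectations and count substitutions, not semantic damage. For fixed $\Gamma$, $\delta$ and vocabulary, the error in (3) is $o(\log n)$ when $\log M=n^{o(1)}$. For longer keys the theorem still holds, but it no longer resolves the offset.

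---

**Appendix roadmap.** Section A.1 collects standard tools. Sections A.2–A.4 prove the erasure law, Sections A.5–A.6 prove the retention law, and Section A.7 evaluates it for i.i.d. tokens.

## A PROOFS

### A.1 Standard tools

We use the Donsker–Varadhan inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$. In particular, for any score $\sigma$,

$$I(U;Z)\ge\mathbb E\,\sigma(U,Z)-\log\mathbb E_{P_U\otimes P_Z}e^{\sigma}. \tag{6}$$

**The profile of a stable source.** Let $f$ be $1$-Lipschitz, and reveal the tokens in order. By stability, each increment of the Doob martingale of $f$ lies, given the past, in an interval of length $\Gamma$. Hoeffding's lemma gives $\log\mathbb E_Pe^{\lambda(f-\mathbb E_Pf)}\le n\lambda^2\Gamma^2/8$. Hence

$$\mathbb E_Qf-\mathbb E_Pf\le\frac{\mathrm{KL}(Q\|P)}{\lambda}+\frac{n\lambda\Gamma^2}{8}.$$

Optimizing over $\lambda>0$ and applying Kantorovich duality proves (1).

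**The Yao–Yao theorem** (Yao & Yao, 1985; see also Lehec, 2009). *Given a probability measure on $\mathbb R^m$ with a continuous positive density, the space can be partitioned into $2^m$ convex cones with a common apex $c$, each of mass $2^{-m}$, so that every hyperplane misses the interior of at least one cone.*

It follows that each affine $g$ satisfies $g\ge g(c)$ on some cone. This is clear for constant $g$. Otherwise the hyperplane $\{g=g(c)-1\}$ misses the interior of a cone. That cone lies on the same side as its apex, and scaling about $c$ shows that $g\ge g(c)$ on it.

### A.2 Proof of Lemma 1

We first pass to finite supports.

**Lemma 3 (Finite partitions).** *Let $\mu$ be a law on a finite set, $a$ a map from that set to $\mathbb R^m$, and $\mathcal G$ a finite family of affine functions. There are laws $\mu_1,\dots,\mu_{2^m}$ with average $\mu$, and a point $c$ in the convex hull of $a(\operatorname{supp}\mu)$, with the following property. Each $g\in\mathcal G$ has an index $i$ such that $g(a(y))\ge g(c)$ for all $y\in\operatorname{supp}\mu_i$.*

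*Proof.* Let $Y\sim\mu$ and let $G$ be an independent standard Gaussian vector. Apply the Yao–Yao theorem to $a(Y)+\varepsilon G$. Call the apex $c^\varepsilon$, and let $\mu_i^\varepsilon$ be the law of $Y$ given the $i$-th cone. These laws average to $\mu$.

Every closed halfspace containing $c^\varepsilon$ contains a cone, so it has mass at least $2^{-m}$. If $c^\varepsilon$ is at distance $\eta>0$ from the convex hull, one such halfspace has mass at most $\Pr[G_1\ge\eta/\varepsilon]$. Thus $\eta\to0$ as $\varepsilon\to0$.

Choose a sequence $\varepsilon\to0$ along which $c^\varepsilon\to c$, each $\mu_i^\varepsilon\to\mu_i$, and the index assigned to each $g$ is constant. Suppose $g$ has index $i$ and $\mu_i(y)>0$. Then $\Pr[g(a(y)+\varepsilon G)\ge g(c^\varepsilon)]$ stays bounded away from zero, which forces $g(a(y))\ge g(c)$. □

**One quantile at a time.** Let $\bar g=\mathbb E\,g_Z$, which is affine. For $0<u<1$, let $t(u)$ be the largest $t$ with $\Pr[\bar g(a(Y))\ge t]\ge u$. By independence,

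$$\mathbb E\,g_Z(a(Y))=\mathbb E\,\bar g(a(Y))=\int_0^1t(u)\,du. \tag{7}$$

Fix $u$, and let $\mu$ be $P_1$ conditioned on $\bar g(a(Y))\ge t(u)$. Apply Lemma 3 to $\mu$ and the functions $g_z$, and write $i(z)$ for the index of $g_z$. Since $c$ lies in the convex hull of $a(\operatorname{supp}\mu)$,

$$t(u)\le\bar g(c)=\mathbb E\,g_Z(c).$$

**Transport between the parts.** Let $w_i=\Pr[i(Z)=i]$. When $w_i>0$, let $\nu_i$ be the law of $Z$ given $i(Z)=i$. For $y\in\operatorname{supp}\mu_i$ and $z\in\operatorname{supp}\nu_i$,

$$g_z(c)\le g_z(a(y))\le d(y,z).$$

Averaging under an optimal coupling of $\mu_i$ and $\nu_i$ gives

$$t(u)\le\sum_iw_iW(\mu_i,\nu_i)\le\sum_iw_i\big[W(\mu_i,P)+W(\nu_i,P)\big].$$

We have $\mu_i\le 2^me^{s_1}P/u$ and $\nu_i\le e^{s_2}P/w_i$, and these pointwise bounds control the divergences from $P$. Since $\tau$ is concave and $\sum_iw_i\log(1/w_i)\le m\log2$,

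$$t(u)\le\tau\big(m\log2+s_1+\log(1/u)\big)+\tau(m\log2+s_2).$$

Substitute into (7) and use $\int_0^1\log(1/u)\,du=1$. Jensen's inequality bounds the integral by $\tau(m\log2+s_1+1)+\tau(m\log2+s_2)$. One more use of concavity proves the lemma. □

### A.3 Proof of Theorem 1

**The linear program.** Suppose the input has law $P_1$ and the output must have law $P_2$. Let $f(y)\in\mathbb R^{M-1}$ list the first $M-1$ posterior probabilities $\Pr[K=k\mid Y=y]$, centered to have mean zero under $P_1$. Over couplings $\gamma$ of $P_1$ and $P_2$, consider

$$\text{minimize }\sum_{y,z}\gamma(y,z)d(y,z)\quad\text{subject to}\quad\sum_y\gamma(y,z)f(y)=0\ \text{ for every }z. \tag{8}$$

Under the key-blind channel $A(z\mid y)=\gamma(y,z)/P_1(y)$, the posterior given the output is the conditional average of the posteriors given the input. The constraint therefore says exactly that the output is independent of the key.

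The product coupling is feasible. By strong duality, the optimum of (8) equals $\mathbb E_{P_1}\varphi+\mathbb E_{P_2}\chi$ for some functions $\varphi,\chi$ and vectors $\lambda_z$ satisfying

$$\varphi(y)+\chi(z)+\langle\lambda_z,f(y)\rangle\le d(y,z)$$

on the supports. Put

$$a(y)=(\varphi(y),f(y))\in\mathbb R^M,\qquad g_z(t,x)=t+\chi(z)+\langle\lambda_z,x\rangle .$$

Then $g_z(a(y))\le d(y,z)$. Since $f$ is centered, the optimum equals $\mathbb E\,g_Z(a(Y))$ for independent $Y\sim P_1$ and $Z\sim P_2$. We bound it by Lemma 1 with $m=M$, noting that $M\log2+\frac12\le M$ for $M\ge2$.

**Part (i).** Take $P_1=P_2=P$ and $s_1=s_2=0$. The cost is at most $2\tau(M)$. The output has law $P$ and is independent of the key, which is (2).

**Part (ii).** Take $P_1=\bar Q$ and $P_2=P$. Sort the inputs by the level

$$\Lambda(y)=\big\lceil\big(\log(\bar Q(y)/P(y))\big)_+\big\rceil .$$

The negative part of the log ratio has mean at most $1/e$ under $\bar Q$, so $\mathbb E\Lambda\le s+1+1/e$. Comparison with the geometric law $(1-1/e)e^{-j}$ gives $H(\Lambda)\le\mathbb E\Lambda+\frac12$.

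Given $\Lambda=j$, the law of $Y$ is at most $e^{s_1}P$ with $s_1=j-\log\Pr[\Lambda=j]$. The mean of $s_1$ is $\mathbb E\Lambda+H(\Lambda)\le2s+4$. Apply Lemma 1 to each conditional law, with the same $a$ and $g_z$, and average over $j$. Concavity bounds the optimum by $2\tau(M+s+2)$.

**Part (iii).** Solve (8) separately in each class of $T$. In class $t$, take $P_1=P_2=P(\cdot\mid T=t)$ and $s_1=s_2=-\log\Pr[T=t]$. By concavity, the average cost is at most $2\tau(M+H(T(Y)))$. The channel preserves $T$ and $P$, and it makes $K$ independent of $Y'$ given $T$. Since $Y'$ determines $T$, we obtain $I(K;Y')=I(K;T(Y))$. □

### A.4 Proof of Proposition 1

Put $J=\min\{\lfloor M/2\rfloor,n\}$ and $\ell=\lceil n/J\rceil$. Then $J\ge\min\{M,n\}/3$ and $J\ell\le2n$. Split the positions into $J$ blocks of size at most $\ell$, and let $d_j$ be the Hamming distance within block $j$.

**One feature per block.** We use random cosine features (Rahimi & Recht, 2007). Draw independent fair signs $\xi_i(v)$ for all positions $i$ and tokens $v$, and independent uniform phases $\omega_j$. Set

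$$c_j(y)=\cos\Big(\omega_j+\ell^{-1/2}\sum_{i\in\text{block }j}\xi_i(y_i)\Big),\qquad f_j=\frac{c_j-\mathbb E_Pc_j}{2}.$$

Then $|f_j|\le1$ and $|f_j(y)-f_j(z)|\le d_j(y,z)/\sqrt\ell$. For fixed $y,\bar y$ with $d_j=d_j(y,\bar y)\le\ell$,

$$\mathbb E_{\xi,\omega}\big(c_j(y)-c_j(\bar y)\big)^2=1-\big(\cos\ell^{-1/2}\big)^{2d_j}\ge1-e^{-d_j/\ell}\ge\frac{d_j}{2\ell}.$$

For independent samples from $P$, we have $\mathbb E(c_j(Y)-c_j(\bar Y))^2=8\,\mathbb E_Pf_j^2$. We may therefore fix the signs and phases so that

$$\sum_j\mathbb E_Pf_j^2\ge\frac{\theta n}{16\ell}.$$

**The watermark.** Assign $\lfloor M/(2J)\rfloor$ keys to each pair $(j,\pm)$. These keys use the law $(1\pm f_j)P$ and the score $\sigma(k,z)=\pm f_j(z)$. They make up at least half of all keys. The remaining keys use $P$ and the score $0$. The watermark is distortion-free, and the score has mean zero whenever key and text are independent.

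**The surviving score.** The hypothesis gives $D\le\theta n/(32\sqrt\ell)$, because $32\sqrt6<80$. For any rewriter of cost at most $D$, with $Y\sim P$,

$$\sum_j\mathbb E\,f_j(Y)f_j(Y')\ge\frac{\theta n}{16\ell}-\frac D{\sqrt\ell}\ge\frac{\theta n}{32\ell}.$$

By key blindness, the expected score averaged over the two signs of block $j$ is $\mathbb E\,f_j(Y)f_j(Y')$. Hence

$$\mathbb E\,\sigma(K,Y')\ge\frac1{2J}\cdot\frac{\theta n}{32\ell}\ge\frac\theta{128}.$$

Since $|\sigma|\le1$, Pinsker's inequality gives $I(K;Y')\ge\frac12(\theta/128)^2=2^{-15}\theta^2$. □

### A.5 Proof of Lemma 2 and of the upper bound in Theorem 2

**Flattening.** Let $w(y)$ be the vector with entries $w_k(y)=\lfloor L\Pr[K=k\mid Y=y]\rfloor$. Its entries are nonnegative integers with sum at most $L$, so it takes at most $(M+1)^L$ values.

The rewriter computes $w=w(Y)$ and applies an optimal coupling from $P(\cdot\mid w)$ to $P$. By concavity, its cost is at most $\tau(H(w(Y)))\le\tau(L\log(M+1))$. The output has law $P$ and is independent of $w(Y)$. Therefore

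$$\Pr[K=k\mid Y']=\mathbb E\big[\Pr[K=k\mid Y]\,\big|\,Y'\big]\le\frac{\mathbb E\,w_k(Y)+1}{L}\le\frac1M+\frac1L .\qquad\square$$

**Changing the number of keys.** For all positive integers $M_1,M_2$,

$$R(M_1,D)\le R(M_2,D)+\log(M_1/M_2+2). \tag{9}$$

Given a watermark with key $K_1$ on $M_1$ values, draw a uniform point from the $K_1$-th of $M_1$ equal subintervals of $[0,1)$. Let $K_2$ be its index among $M_2$ equal subintervals. Then $(K_2,Y)$ is a distortion-free $M_2$-key watermark. Given $K_2$, the key $K_1$ takes at most $M_1/M_2+2$ values. Now use $I(K_1;Y')\le I(K_2;Y')+H(K_1\mid K_2)$. This argument applies to any set of admissible channels.

**The first stage.** Put $\varepsilon=\Gamma/(\delta\beta)$. If $\varepsilon\ge1$, then $R(M,\delta n)\le\beta\le\Gamma/\delta$ and we are done. Otherwise set

$$\kappa=\max\{2,M/n\},\qquad L=\lfloor n/\beta^3\rfloor .$$

If $L\ge1$, let $M'=\min\{M,\lfloor(\kappa-1)L\rfloor\}$. Since $\lfloor(\kappa-1)L\rfloor\ge\kappa L/4$ and $L\ge n/(2\beta^3)$, we have $M/M'\le8\beta^3$. For any distortion-free $M'$-key watermark, Lemma 2 produces a text of law $P$ of which the key is a $\kappa$-mark. The cost is at most

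$$\Gamma\sqrt{nL\beta/2}\le\Gamma n/\beta=\varepsilon\delta n .$$

If $L=0$, let $M'=\lfloor\kappa\rfloor$. Then $M/M'\le2n\le2\beta^3$, and the key is already a $\kappa$-mark. In this case the first stage copies the text.

**The second stage.** With probability $\varepsilon$, copy the intermediate text. Otherwise apply a channel that comes arbitrarily close to the infimum in $B(\kappa,\delta n)$. By the triangle inequality, the two stages together cost at most $\delta n$. Mutual information is convex in the channel, so

$$R(M',\delta n)\le B(\kappa,\delta n)+\varepsilon\log\kappa\le B(\kappa,\delta n)+\Gamma/\delta .$$

Since $B(2,\delta n)\le\log2$, we have $B(\kappa,\delta n)\le B(M/n,\delta n)+\log2$. Passing from $M'$ to $M$ by (9) adds at most $\log(8\beta^3+2)$. As $\beta\ge2$, these two additions total at most $3\log\beta+3$. □

### A.6 Proof of the lower bound in Theorem 2

The bound is trivial for $M\le n$, so let $\kappa=M/n>1$. Let $\mathcal A$ be the set of admissible channels, $B$ the corresponding bottleneck value, and $N=|\mathcal Y|$. Inputs $y$ range over the support of $P$.

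**One score for all rewriters.** A *strategy* is a $\kappa$-mark $U$ together with scores $\sigma_u(z)\in[0,\log(2\kappa)]$ such that $\mathbb E\,e^{\sigma_U(z)}\le2$ for every $z$. Write $q_u(y)=\Pr[Y=y\mid U=u]/P(y)$, so that $0\le q_u\le\kappa$ and $\mathbb E\,q_U(y)=1$. The expected score against a channel $A$ is

$$\sum_{y,z}P(y)A(z\mid y)S(y,z),\qquad S(y,z)=\mathbb E\big[q_U(y)\sigma_U(z)\big]. \tag{10}$$

The attainable matrices $S$ form a bounded convex set, since an independent coin choosing between two strategies can be included in $U$.

Fix $A$ and a mark $U$. Choose

$$\sigma_u(z)=\log\Big(1+\frac{\Pr[Y'=z\mid U=u]}{\Pr[Y'=z]}\Big),$$

with the ratio read as $1$ on outputs of probability zero. This is a strategy, and its expected score is at least $I(U;Y')$. Thus the supremum of (10) is at least $B$ for each $A$. By the minimax theorem, one strategy has expected score at least $B-\frac12$ against every $A\in\mathcal A$.

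**Sampling the keys.** Draw $M'=\lceil10\kappa\beta^2\log N\rceil$ independent values of this mark, and index their densities and scores by $k$. Write $\bar q=\frac1{M'}\sum_kq_k$. We ask that, for all $y$ and $z$,

$$\bar q(y)\le1+\frac1\beta,\qquad \frac1{M'}\sum_ke^{\sigma_k(z)}\le4,\qquad \frac1{M'}\sum_kq_k(y)\sigma_k(z)\ge S(y,z)-1. \tag{11}$$

By the multiplicative Chernoff bound, each inequality of the first two kinds fails with probability at most $e^{-M'/(3\kappa\beta^2)}$. In the third kind, the summands are nonnegative with second moment at most $\kappa\beta^2$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ then gives failure probability at most $e^{-M'/(2\kappa\beta^2)}$.

There are at most $N^2+2N\le N^3$ inequalities, and each fails with probability at most $N^{-10/3}$. We may therefore fix a sample that satisfies (11).

**Restoring the text law.** Define

$$Q_k(y)=P(y)\Big[1+\frac{q_k(y)-\bar q(y)}{1+1/\beta}\Big]\ \ge\ \frac{P(y)q_k(y)}{1+1/\beta}.$$

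Each $Q_k$ has total mass one, and their average is exactly $P$. Scores are nonnegative and $B\le\beta$. Hence, for every $A\in\mathcal A$,

$$\mathbb E\,\sigma_K(Y')\ge\frac{B-3/2}{1+1/\beta}\ge B-\frac52 .$$

By (6) and the second part of (11), $I(K;Y')\ge B-\frac52-\log4\ge B-4$.

Finally, $\kappa\log N=M\log|\mathcal V|$, so $M'/M+2\le11\beta^2\log|\mathcal V|$. Applying (9) with $M_1=M'$ and $M_2=M$ proves the lower bound. □

### A.7 Proof of Corollary 1

An i.i.d. source is $1$-stable. By Theorem 2, it suffices to show that, for $r\ge0$,

$$n\Phi_\delta(r/n)-O\big(1+\sqrt{r\log(2+r)}\big)\le B(e^r,\delta n)\le n\Phi_\delta(r/n), \tag{12}$$

with a constant that depends only on $p$.

**Upper bound.** Apply the channel that attains $\Phi_\delta(r/n)$ independently at every position. For an $e^r$-mark $U$, put $U_i=(U,Y_1,\dots,Y_{i-1})$. Then $U_i\to Y_i\to Y_i'$, and

$$\sum_iI(U_i;Y_i)=I(U;Y)\le r,\qquad I(U;Y')=\sum_iI(U,Y'_{<i};Y'_i)\le\sum_iI(U_i;Y_i').$$

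Choosing $i$ uniformly and including it in the auxiliary variable gives $I(U;Y')\le n\Phi_\delta(r/n)$.

**A product mark.** We have $\Phi_\delta(\rho)\le\rho$, so the lower bound is trivial for bounded $r$. For large $r$, put $t=C\sqrt{r\log r}$ and $r'=r-t-\log2>0$, with $C$ chosen below. Independently erasing the auxiliary variable shows that $\Phi_\delta(\lambda\rho)\ge\lambda\Phi_\delta(\rho)$ for $0\le\lambda\le1$. Hence

$$n\Phi_\delta(r'/n)\ge n\Phi_\delta(r/n)-t-\log2. \tag{13}$$

Fix any rewriter of cost at most $\delta n$. The average of its $n$ marginal channels $Y_i\to Y_i'$ has error probability at most $\delta$. Choose an optimal finite auxiliary variable for this averaged channel at rate $r'/n$. Generate it independently at each position to obtain $U=(U_1,\dots,U_n)$. Independence of the $U_i$ and convexity in the channel give

$$I(U;Y')\ge\sum_iI(U_i;Y_i')\ge n\Phi_\delta(r'/n). \tag{14}$$

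**Its information density.** Let $\iota=\sum_i\iota_i$ be the information density of $(U,Y)$. Its mean is at most $r'$, and $\iota_i\le\log(1/p_{\min})$. On the interval $0\le x\le1/p_{\min}$, there is a constant $C_p$ with

$$x\log^2x\le C_p(x\log x-x+1).$$

Integrating this at $x=e^{\iota_i}$ under the product of the marginals gives $\sum_i\mathbb E\iota_i^2\le C_pr$.

Let $\mathcal E$ be the event $\iota>r'+t$. For sufficiently large $C$, the one-sided Bernstein inequality gives $\Pr[\mathcal E]\le r^{-2}$. Since $\mathbb E\iota^2=O(r^2)$, Cauchy–Schwarz gives $\mathbb E[\iota\mathbf 1_{\mathcal E}]=O(1)$.

**Making the mark bounded.** Put $\kappa_0=e^{r'+t}=e^r/2$. Restrict the joint law of $(U,Y)$ to $\mathcal E^c$ and multiply it by $1-1/\kappa_0$. The missing mass $\eta$ is at least $1/\kappa_0$. Add the product of the two missing marginals, divided by $\eta$. This restores both marginals. Each of the two pieces has density at most $\kappa_0$ relative to $P_U\otimes P$, so the result is an $e^r$-mark $\tilde U$.

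Let $\jmath$ be the information density of the original pair $(U,Y')$. The Markov property gives $\mathbb E\,e^{\jmath-\iota}\le1$, so $\mathbb E(\jmath-\iota)_+\le1$ and $\mathbb E[\jmath\mathbf 1_{\mathcal E}]\le O(1)$. Apply (6) to $\tilde U$ with the nonnegative score $\log(1+e^{\jmath})$. Its exponential has mean $2$ under the unchanged product of marginals. Hence

$$I(\tilde U;Y')\ge(1-1/\kappa_0)\,\mathbb E[\jmath\mathbf 1_{\mathcal E^c}]-\log2\ge I(U;Y')-O(1),$$

where the last step also uses $I(U;Y')/\kappa_0\le2re^{-r}$. Together with (13) and (14), this proves (12) and hence (4).

**Fair bits.** Let $\rho=\log2-h(\frac12-x)$ with $0\le x\le\frac12$. We claim that

$$\Phi_\delta(\rho)=\log2-h\big(\tfrac12-(1-2\delta)x\big).$$

For the binary symmetric channel with crossover $\delta$, Mrs. Gerber's lemma (Wyner & Ziv, 1973) states that $H(X\mid U)\ge h(\frac12-x)$ implies $H(X'\mid U)\ge h(\frac12-(1-2\delta)x)$. This gives the upper bound.

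For the lower bound, obtain $U$ by flipping $X$ independently with probability $\frac12-x$. Under any admissible channel, $\Pr[U\ne X']\le\frac12-(1-2\delta)x$, and Fano's inequality gives the claim.

Since $\log2-h(\frac12-x)=2x^2+O(x^4)$, we obtain $\Phi_\delta(\rho)=(1-2\delta)^2\rho+O(\rho^2)$. Substituting into (4) proves (5). □
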